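\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
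\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\bGamma}{\mathbf{\Gamma}}\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bLambda}{\mathbf{\Lambda}}\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bPhi}{\mathbf{\Phi}}\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\wdg}{{\wedge}}

\title{Eigenvalue and Low-Rank Problems Solved Globally by an Isomonodromic Damped System on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We prove an exact sum rule for the damped dynamical system that solves the eigenvalue problem on the Stiefel manifold, when the damping is $1/t$. The Lagrange formulation produces this damping if the trajectory starts at the origin and the constraint moves freely. The sum rule gives a global error bound, with the square root of the spectral gap and the best constant, from exactly those starting values for which subspace iteration converges. No constant damping and no other damping $\alpha/t$ has this property. A discrete version shows that overrelaxed alternating least squares, with relaxation parameters that do not depend on the matrix, finds dominant singular subspaces globally at the accelerated rate.\\
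\textbf{Keywords}: Second-order damped dynamical systems; Stiefel manifold; Acceleration; Lax pair; Alternating least squares.

\section{Introduction}

Gulliksson, Oleynik, \"Ogren and Bakhshandeh-Chamazkoti \cite{GOOB} minimize over the Stiefel manifold with a damped system in which the constraints obey a differential equation of their own. Their analysis is local. They leave the choice of parameters open and suggest that a trajectory might gain from a shortcut outside the manifold. For the eigenvalue problem we find a shortcut that can be analysed exactly.

Let $\theta_1,\ldots,\theta_p$ be the principal angles to the wanted eigenspace, let $\ell=-\sum_i\log\cos\theta_i$ at the starting point, and let $\delta$ be the spectral gap. We have three main results.
\begin{enumerate}
\item The trajectory with $\bX^\top\bX=(t/T)\bI$ reaches the manifold at time $T$ with
\[
\sum_i\sin^2\theta_i\le\frac4\pi\,\frac{\ell}{T\sqrt\delta}.
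\]
This holds for all $n$, $p$ and all starting subspaces, and $4/\pi$ is best possible (Theorem \ref{thm:eig}).
\item This trajectory is equivalent to motion on the manifold with damping $1/t$. With a constant damping, or with $\alpha/t$ where $\alpha\ne1$, a trajectory with $\ell<\infty$ can stay at a saddle point forever (Theorem \ref{thm:other}).
\item In alternating least squares for the best rank $p$ approximation of a matrix, take $m\ge3\ell$ ordinary steps and then $m$ steps with $\omega=1,\frac32,\frac53,\frac74,\ldots$. Then
\[
\sum_i\sin^2\theta_i\le\frac{16\,\ell}{m\sqrt{1-\sigma_{p+1}/\sigma_p}},
\]
whatever the other singular values are (Theorem \ref{thm:als}). Restarts give linear convergence (Theorem \ref{thm:restart}).
\end{enumerate}

The accelerated Riemannian method of \cite{AVV} is proved to have the square root rate if it starts within $\mathcal O(\delta^{3/4})$ of the solution and $\delta$ is known. For overrelaxed alternating least squares, the local rate and the best constant $\omega$, which depends on the problem, are found in \cite{ORU}. Chebyshev iteration is global but needs the position of the gap, see \cite{DeSa}. Block Lanczos needs no spectral information and has a better iteration bound than ours, but its basis grows at every step, see \cite{MM}.

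The tools come from integrable systems. Without damping, our equation is a Neumann system, see \cite{FJ}, and integrable discretizations by matrix factorization go back to \cite{MV}. Our Lax pair is an isomonodromic deformation in the sense of \cite{JMU}, and pairs of this type are well known. For $n=2$ the equation is the sine-Gordon form of Painlev\'e III, whose asymptotics as $t\to\infty$ are known, see \cite{FIKN}. Our contribution is an identity with nonnegative terms that holds at every finite time, together with its discrete counterpart. The use of such identities to get bounds is familiar from spectral theory, see \cite{KS}.

\section{Optimizing on the Stiefel manifold}

Let $\bA\in\R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\le\cdots\le\lambda_n$ and orthonormal eigenvectors $\bv_i$. For $1\le p<n$ the problem
\[
\min_{\bX\in\St(n,p)}F(\bX),\qquad F(\bX)=\tfrac12\tr(\bX^\top\bA\bX),\qquad
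\St(n,p)=\{\bX\in\R^{n\times p}\mid\bX^\top\bX=\bI\},
\]
is solved by $\hX=[\bv_1,\ldots,\bv_p]$. Put $\bar\lambda=\lambda_1+\cdots+\lambda_p$ and $\delta=\lambda_{p+1}-\lambda_p$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

For an $n\times p$ matrix $\bX$, let $\wdg\bX$ be the vector of its $p\times p$ minors and $\vol\bX=\|\wdg\bX\|$. For real matrices, the Cauchy--Binet formula reads $\langle\wdg\bX,\wdg\bY\rangle=\det(\bX^\top\bY)$. If $\bX$ has full rank, $\bP_\bX$ is the orthogonal projection onto its range. Define
\[
d(\bX,\bY)=\|(\bI-\bP_\bX)\bP_\bY\|=\frac{\|\bP_\bX-\bP_\bY\|}{\sqrt2},\qquad
\ell(\bX)=\log\frac{\vol\bX}{|\det(\hX^\top\bX)|}.
\]
Both depend only on the ranges, and
\[
d(\bX,\hX)^2=\sum_i\sin^2\theta_i,\qquad \ell(\bX)=-\sum_i\log\cos\theta_i.
\]
When $\delta>0$, subspace iteration converges to the range of $\hX$ exactly when $\ell<\infty$ at the start. This holds for almost every start.

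The additive compound $\bB^{[p]}$ of an $n\times n$ matrix is the linear map with $\bB^{[p]}\wdg\bX=\frac{d}{ds}\wdg(\bX+s\bB\bX)|_{s=0}$. It is symmetric or skew-symmetric when $\bB$ is. Its eigenvalues are the sums of $p$ eigenvalues of $\bB$ with different indices, and
\begin{equation}\label{eq:compound}
\langle\wdg\bX,\bB^{[p]}\wdg\bX\rangle=(\vol\bX)^2\tr(\bB\bP_\bX).
\end{equation}
We will also need the inequality
\begin{equation}\label{eq:harm}
ax^2+by^2\ge\frac{ab}{a+b}(x+y)^2,\qquad a\ge0,\ b>0,
\end{equation}
and a standard form of Ky Fan's inequality.

\begin{lemma}\label{lem:fan}
If $\bW$ is an orthogonal projection of rank $p$, then
\[
\tr(\bA\bW)-\bar\lambda\ge\sum_{i=1}^p(\lambda_{p+1}-\lambda_i)\|(\bI-\bW)\bv_i\|^2 .
\]
\end{lemma}
\begin{proof}
With $w_j=\bv_j^\top\bW\bv_j\in[0,1]$, the left-hand side is $\sum_{j>p}\lambda_jw_j-\sum_{i\le p}\lambda_i(1-w_i)$. Now use $\sum_{j>p}w_j=\sum_{i\le p}(1-w_i)$.
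\end{proof}

\section{Damped Dynamical Systems}

\subsection{Lagrange Function Formulation}

With $\bC=\frac12(\bX^\top\bX-\bI)$, the system of \cite{GOOB} for the eigenvalue problem is
\begin{equation}\label{eq:lag}
\ddot\bX+\eta\dot\bX=-\bA\bX-\bX\bM,\qquad \ddot\bC+\eta\dot\bC+\bK\odot\bC=0,
\end{equation}
where $\odot$ is the elementwise product and the second equation determines the symmetric matrix $\bM$.

Let all elements of $\bK$ equal $\nu$, and try $\bX=r(t)\bQ(t)$ with $\bQ\in\St(n,p)$ and $r>0$. The second equation says that $q=r^2$ satisfies $\ddot q+\eta\dot q+\nu(q-1)=0$. The first one becomes
\[
\ddot\bQ+\Big(\eta+\frac{\dot q}{q}\Big)\dot\bQ=-\bA\bQ+\bQ\bLambda,\qquad
\bLambda=-\bM-\frac{\ddot r+\eta\dot r}{r}\bI .
\]
Thus an expanding constraint acts as a damping. We take the limiting case $\eta=\nu=0$ and the solution $q=t/T$, that is,
\begin{equation}\label{eq:shortcut}
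\bX(t)=\sqrt{t/T}\,\bQ(t),\qquad 0<t\le T.
\end{equation}
This trajectory comes out of the origin and meets the manifold at $t=T$. The damping of $\bQ$ is $1/t$.

\subsection{Projected Gradient Formulation}

For a smooth $F$ with gradient $\bG$, and a damping $\eta(t)=\eta_0+\alpha/t$ with $\eta_0,\alpha\ge0$, consider
\begin{equation}\label{eq:proj}
\ddot\bQ+\eta(t)\dot\bQ=-\bG(\bQ)+\bQ\bLambda,\qquad \bLambda=\sym(\bQ^\top\bG)-\dot\bQ^\top\dot\bQ .
\end{equation}
We always start at rest, with $\bQ(0)=\bQ_0\in\St(n,p)$ and $\dot\bQ(0)=0$. On the manifold, the right-hand side is minus the projected gradient plus the centripetal force. The damping $3/t$ corresponds to Nesterov's method, see \cite{SBC}.

\begin{lemma}\label{lem:exist}
The system \eqref{eq:proj} has a unique $C^2$ solution on $[0,\infty)$. It depends continuously on the data and stays in $\St(n,p)$, and the energy $\frac12\|\dot\bQ\|^2+F(\bQ)$ is nonincreasing. If $\bG=\bA\bQ$, then $\bQ^\top\dot\bQ=0$.
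\end{lemma}
\begin{proof}
With $g(t)=t^\alpha e^{\eta_0t}$, the system is the Volterra equation
\[
\dot\bQ(t)=\int_0^t\frac{g(s)}{g(t)}(-\bG+\bQ\bLambda)\,ds .
\]
The kernel is at most one, so Picard iteration and Gronwall's inequality apply as usual. The matrix $\bE=\bQ^\top\bQ-\bI$ solves $\ddot\bE+\eta(t)\dot\bE=\bE\bLambda+\bLambda\bE$ with zero data, so it vanishes. The energy then has derivative $-\eta(t)\|\dot\bQ\|^2$, which gives global existence. Finally, the derivative of $g(\bQ^\top\dot\bQ-\dot\bQ^\top\bQ)$ is $g(\bG^\top\bQ-\bQ^\top\bG)$, and this is zero when $\bG=\bA\bQ$.
\end{proof}

\section{First-order Systems}

Let $\bG=\bA\bQ$ and $\eta(t)=1/t$. Put $\bS=\bQ\bQ^\top$ and $\bOmega=t(\dot\bQ\bQ^\top-\bQ\dot\bQ^\top)$. From \eqref{eq:proj} and $\bQ^\top\dot\bQ=0$ we get $t\dot\bQ=\bOmega\bQ$ and
\begin{equation}\label{eq:first}
t\dot\bS=[\bOmega,\bS],\qquad \dot\bOmega=t[\bS,\bA],\qquad \bOmega(0)=0 .
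\end{equation}

In this section we allow any symmetric $\bS(0)$, with eigenvalues $\nu_1\ge\cdots\ge\nu_n$. Then \eqref{eq:first} is a second-order version of Brockett's double bracket flow \cite{Bro}. It is again a Volterra equation. The matrix $\bOmega=\mathcal O(t^2)$ is skew-symmetric, so the eigenvalues of $\bS$ are constant and the solution is global.

Assume that $\delta'=\nu_p-\nu_{p+1}>0$ and put $\bar\nu=\nu_1+\cdots+\nu_p$. Let $\bQ_0\in\St(n,p)$ span the eigenspace of $\bS(0)$ for $\nu_1,\ldots,\nu_p$. The solution of $t\dot\bQ=\bOmega\bQ$, $\bQ(0)=\bQ_0$, spans the corresponding eigenspace of $\bS(t)$. For \eqref{eq:proj} we have $\delta'=1$ and $\bar\nu=p$.

\subsection{The Lax Pair}

For a parameter $z>0$, define the invertible matrix $\bGamma(t,z)$ by
\[
\partial_t\bGamma=\frac{t}{2z}\bS\bGamma,\qquad\bGamma(0,z)=\bI .
\]

\begin{lemma}\label{lem:lax}
We have $\partial_z\bGamma=\bL\bGamma-\bGamma\bA$, where $\bL=\bA+\dfrac{\bOmega}{2z}-\dfrac{t^2\bS}{4z^2}$.
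\end{lemma}
\begin{proof}
Let $\bV=t\bS/(2z)$. By \eqref{eq:first},
\[
\partial_t\bL=\frac{t[\bS,\bA]}{2z}-\frac{t\bS}{2z^2}-\frac{t[\bOmega,\bS]}{4z^2},\qquad
[\bL,\bV]=\frac{t[\bA,\bS]}{2z}+\frac{t[\bOmega,\bS]}{4z^2},
\]
so $\partial_t\bL+[\bL,\bV]=\partial_z\bV$. Hence $\bE=\partial_z\bGamma-\bL\bGamma+\bGamma\bA$ satisfies $\partial_t\bE=\bV\bE$. Since $\bE=0$ at $t=0$, it vanishes for all $t$.
\end{proof}

We pass to minors. Define
\[
\phi(t,z)=e^{-\bar\nu t^2/(4z)}\,\wdg(\bGamma\hX),\qquad\psi(t)=\wdg\bQ(t),\qquad
\cA=\bA^{[p]}-\bar\lambda\bI,\qquad\cN=\bar\nu\bI-\bS^{[p]} .
\]
Then $\|\psi\|=1$, $\cN\psi=0$ and $\cN\succeq\delta'(\bI-\psi\psi^\top)$. Since $\bA\hX=\hX\diag(\lambda_1,\ldots,\lambda_p)$, Lemma \ref{lem:lax} gives
\begin{equation}\label{eq:phi}
\partial_t\phi=-\frac{t}{2z}\cN\phi,\qquad
\partial_z\phi=\Big(\cA+\frac{\bOmega^{[p]}}{2z}+\frac{t^2}{4z^2}\cN\Big)\phi .
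\end{equation}

\begin{lemma}\label{lem:ends}
For each $t>0$ we have $\phi(t,z)\to\wdg\hX$ as $z\to\infty$, and $\|\phi(t,z)\|\to e^{-\ell(\bQ_0)}$ as $z\to0$.
\end{lemma}
\begin{proof}
The first limit follows from $\bGamma\to\bI$. For the second, write $\phi=a\psi+f$ with $f\perp\psi$. By \eqref{eq:phi}, $\partial_t\|\phi\|^2\le-\delta't\|f\|^2/z$. Since $\|\phi(0,z)\|=1$,
\[
\int_0^ts\|f(s,z)\|^2\,ds\le z/\delta' .
\]
Further, $\partial_ta=\langle\dot\psi,f\rangle$, and $\|\dot\psi(s)\|\le cs$ with $c$ independent of $z$. By the Cauchy--Schwarz inequality, $a(s,z)$ tends to $a_0=\det(\bQ_0^\top\hX)$ as $z\to0$, uniformly for $s\in[0,t]$. Since $\|\phi\|$ is nonincreasing in time,
\[
a(t,z)^2\le\|\phi(t,z)\|^2\le\frac2{t^2}\int_0^ts\,(a^2+\|f\|^2)\,ds .
\]
Both bounds tend to $a_0^2=e^{-2\ell(\bQ_0)}$.
\end{proof}

\subsection{The Sum Rule}

\begin{theorem}[Sum Rule]\label{thm:sum}
Let $\bW(t,z)$ be the orthogonal projection onto the range of $\bGamma(t,z)\hX$. For every $t>0$,
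\begin{equation}\label{eq:sum}
\ell(\bQ_0)=\int_0^\infty\Big\{\big(\tr(\bA\bW)-\bar\lambda\big)+\frac{t^2}{4z^2}\big(\bar\nu-\tr(\bS(t)\bW)\big)\Big\}\,dz .
\end{equation}
Both terms of the integrand are nonnegative, and with $\bP=\bQ(t)\bQ(t)^\top$,
\begin{equation}\label{eq:bound}
\sum_{i=1}^p\sqrt{\lambda_{p+1}-\lambda_i}\;\|(\bI-\bP)\bv_i\|^2\le\frac4\pi\,\frac{\ell(\bQ_0)}{t\sqrt{\delta'}} .
\end{equation}
\end{theorem}
\begin{proof}
The matrix $\bOmega^{[p]}$ is skew-symmetric. By \eqref{eq:phi} and \eqref{eq:compound}, the integrand therefore equals $\partial_z\log\|\phi\|$. Lemma \ref{lem:ends} gives \eqref{eq:sum}.

Put $\delta_i=\lambda_{p+1}-\lambda_i$. Lemma \ref{lem:fan}, applied to $\bA$ and to $-\bS$, gives
\begin{align*}
\tr(\bA\bW)-\bar\lambda&\ge\sum_{i\le p}\delta_i\|(\bI-\bW)\bv_i\|^2,\\
\bar\nu-\tr(\bS\bW)&\ge\delta'\|(\bI-\bP)\bW\|^2\ge\delta'\sum_{i\le p}\|(\bI-\bP)\bW\bv_i\|^2 .
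\end{align*}
Moreover, $\|(\bI-\bP)\bv_i\|\le\|(\bI-\bW)\bv_i\|+\|(\bI-\bP)\bW\bv_i\|$. By \eqref{eq:harm}, the integrand is at least
\[
\sum_{i\le p}\frac{\delta_i\delta't^2}{4\delta_iz^2+\delta't^2}\,\|(\bI-\bP)\bv_i\|^2 .
\]
The integral of the $i$th fraction over $z>0$ is $\frac\pi4t\sqrt{\delta_i\delta'}$.
\end{proof}

If $\bS(0)$ has distinct eigenvalues, \eqref{eq:bound} holds for all $p$ at once. If also $\bA$ has distinct eigenvalues, then \eqref{eq:first} finds all its eigenvectors from almost every start.

\section{The linear eigenvalue problem}

\subsection{Global Convergence}

\begin{theorem}\label{thm:eig}
Assume that $\delta>0$, and let $\bQ$ solve \eqref{eq:proj} with $\bG=\bA\bQ$ and $\eta(t)=1/t$. Then
\begin{equation}\label{eq:main}
d(\bQ(t),\hX)^2\le\frac4\pi\,\frac{\ell(\bQ_0)}{t\sqrt\delta}\qquad\text{for all }t>0,
\end{equation}
and the same bound holds for the Lagrange trajectory \eqref{eq:shortcut}. The constant $4/\pi$ cannot be decreased. Moreover, $d(\bQ(t),\hX)\to0$ if and only if $\ell(\bQ_0)<\infty$.
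\end{theorem}
\begin{proof}
The bound follows from \eqref{eq:bound} with $\delta'=1$.

For the constant, take $n=2$, $p=1$ and $\bQ=\bv_1\cos\theta+\bv_2\sin\theta$, so that
\begin{equation}\label{eq:pend}
\ddot\theta+\dot\theta/t+\delta\sin\theta\cos\theta=0 .
\end{equation}
As $\theta(0)\to0$, the ratio $\theta(t)/\theta(0)$ tends to the Bessel function $J_0(x)$, where $x=t\sqrt\delta$. Thus $x\,d^2/\ell\to2xJ_0(x)^2$, which has upper limit $4/\pi$ as $x\to\infty$.

It remains to show that convergence implies $\ell(\bQ_0)<\infty$. If $d(\bQ(t),\hX)\to0$, then $\psi$ converges to $e$ or $-e$, where $e=\wdg\hX$. Since $\ddot\psi$ is bounded, also $\dot\psi\to0$. Put $v=\langle\psi,\cA\psi\rangle$ and fix $t$ so large that $2v+\|\dot\psi\|^2<\delta$. From $\cA\succeq\delta(\bI-ee^\top)$ we get $1-\langle\psi,e\rangle^2\le v/\delta<1/2$. It follows that $\langle f,\cA f\rangle\ge(\delta-v)\|f\|^2$ for $f\perp\psi$.

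Write $\phi=a\psi+f$ with $f\perp\psi$, and put $\chi(z)=a^2-\|f\|^2$ and $s=t/(2z)$. Using \eqref{eq:phi} and $\bOmega^{[p]}\psi=t\dot\psi$, we obtain
\begin{align*}
\tfrac12\chi'&=va^2-\langle f,(\cA+s^2\cN)f\rangle-2sa\langle f,\dot\psi\rangle\\
&\le(v+\|\dot\psi\|^2)a^2-(\delta-v)\|f\|^2\le(v+\|\dot\psi\|^2)\chi .
\end{align*}
As $z\to\infty$, $\chi$ tends to $2\langle\psi,e\rangle^2-1>0$. Integrating the inequality backwards from a large $z$ shows that $\chi$ is bounded below by a positive number as $z\to0$. Since $\|\phi\|^2\ge\chi$, Lemma \ref{lem:ends} gives $\ell(\bQ_0)<\infty$.
\end{proof}

The time $\ell/\sqrt\delta$ is also needed when $\ell$ is large. Indeed, in \eqref{eq:pend} the distance $|\pi/2-\theta|$ to the unstable equilibrium grows at most by the factor $e^{t\sqrt\delta}$.

\subsection{Other Choices of Damping}

For the usual choices of damping there is no estimate like \eqref{eq:main}, at any rate of decay.

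\begin{theorem}\label{thm:other}
Let the damping be a constant $\eta>0$, or $\alpha/t$ with $\alpha\ge0$ and $\alpha\ne1$. Then there are a positive definite $\bA\in\R^{4\times4}$ with distinct eigenvalues and a $\bQ_0\in\St(4,2)$ with $\ell(\bQ_0)<\infty$ such that the solution of \eqref{eq:proj} with $\bG=\bA\bQ$ satisfies $d(\bQ(t),\hX)^2\ge1/2$ for all $t$.
\end{theorem}
\begin{proof}
In the constant case we may assume $\eta=1$, by scaling $t$ and $\bA$. Let $\cD=d^2/dt^2+\eta(t)\,d/dt$, and let $c_\lambda$ solve $\cD c=-\lambda c$ with $c(0)=1$, $\dot c(0)=0$. For $\lambda>0$ we have $|c_\lambda|\le1$ and $|\dot c_\lambda|\le\lambda t$.

We need a maximum principle. Fix $\kappa\in(0,1)$ so small that $\cD\cosh\kappa't\le\cosh\kappa't$ for all $\kappa'\in[0,\kappa]$. If $\dot u(0)=0$ and $u=o(\cosh\kappa t)$ as $t\to\infty$, then for such $\kappa'$,
\begin{equation}\label{eq:max}
|\cD u-2u|\le C\cosh\kappa't\quad\Longrightarrow\quad|u|\le C\cosh\kappa't .
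\end{equation}
Indeed, for $\epsilon>0$ the function $w=\pm u-C\cosh\kappa't-\epsilon\cosh\kappa t$ tends to $-\infty$, and it satisfies $\dot w(0)=0$ and $\cD w>2w$. It therefore has no positive maximum.

Take $\bA=\diag(1,1+\sigma,3+\sigma,3+2\sigma)$ with $\sigma>0$. The span of the first and third coordinate vectors is a saddle point, at distance $d=1$ from $\hX$. Let $\bQ_o$ consist of rows $1,3$ of $\bQ$ and $\bQ_u$ of rows $2,4$, and split $\bA$ in the same way. Near the saddle we use the coordinates $\bZ=\bQ_u\bQ_o^{-1}$, with elements $Z_{21},Z_{23},Z_{41},Z_{43}$. From $\bQ^\top\dot\bQ=0$ we get $\dot\bQ_o\bQ_o^{-1}=-(\bI+\bZ^\top\bZ)^{-1}\bZ^\top\dot\bZ$. Inserting $\bQ_u=\bZ\bQ_o$ in \eqref{eq:proj} then gives
\begin{equation}\label{eq:Z}
\cD\bZ+\bA_u\bZ-\bZ\bA_o=2\dot\bZ(\bI+\bZ^\top\bZ)^{-1}\bZ^\top\dot\bZ .
\end{equation}
The only unstable coordinate is $u=Z_{23}$. Since $\det(\hX^\top\bQ)=u\det\bQ_o$, we have $\ell(\bQ_0)<\infty$ exactly when $u(0)\ne0$.

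Start with $Z_{21}=Z_{41}=Z_{43}=\tau$ and $u(0)\in[-\tau,\tau]$, where $\tau>0$ is small. Up to a constant and terms of order four, twice the energy is
\[
\|\dot\bZ\|^2+\sigma Z_{21}^2+(2+2\sigma)Z_{41}^2+\sigma Z_{43}^2-2u^2 .
\]
As long as $|u|\le\tau$, we thus have $\|\bZ\|+\|\dot\bZ\|=\mathcal O(\tau)$ and $\cD u-2u=\mathcal O(\tau^3)$, uniformly in $t$. Consequently $u$ leaves $[-\tau,\tau]$ as soon as it reaches an end point. The values of $u(0)$ for which it leaves through $\tau$, and those for which it leaves through $-\tau$, form disjoint, nonempty and relatively open sets. Hence some $u(0)$ gives a trapped solution, with $|u|\le\tau$ for all $t$. This solution stays within $\mathcal O(\tau)$ of the saddle, so we are done if $u(0)\ne0$.

Assume instead that $u(0)=0$ for every $\sigma$ and all small $\tau$. By \eqref{eq:max}, $u=\mathcal O(\tau^3)$ uniformly in $t$. Let $\tau\to0$ in \eqref{eq:Z}. On bounded intervals, $(Z_{21},Z_{41},Z_{43},u)/\tau$ tends to $(c_\sigma,c_{2+2\sigma},c_\sigma,0)$ in $C^1$. Therefore $u/\tau^3$ tends to a bounded solution of
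\[
\cD u_\sigma-2u_\sigma=2\dot c_\sigma^2\,c_{2+2\sigma},\qquad u_\sigma(0)=\dot u_\sigma(0)=0 .
\]
The right-hand side has modulus at most $2\sigma^2t^2$. By \eqref{eq:max}, $|u_\sigma|\le C\sigma^2\cosh(\kappa t/2)$ with $C$ independent of $\sigma$. As $\sigma\to0$, the functions $u_\sigma/(2\sigma^2)$ tend to a function $u_0$ with
\[
\cD u_0-2u_0=y^2c_2,\qquad u_0(0)=\dot u_0(0)=0,\qquad |u_0|\le C\cosh(\kappa t/2).
\]
Here $y=-\lim\dot c_\sigma/\sigma$ equals $1-e^{-t}$ in the constant case and $t/(1+\alpha)$ otherwise.

In the constant case, take the Laplace transform at $s=1$. The left-hand side gives zero, because $s^2+s-2=0$. The transform of $c_2$ is $(s+1)/(s^2+s+2)$, so the right-hand side gives $\frac12-2\cdot\frac38+\frac27=\frac1{28}$. This is a contradiction.

For the damping $\alpha/t$ we have
\[
\cD(t^2c_2)=2(1+\alpha)c_2+4t\dot c_2-2t^2c_2,\qquad\cD(t\dot c_2)=-4c_2-2t\dot c_2 .
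\]
Hence $w=\frac18(1-\alpha)c_2-\frac14(t^2c_2+t\dot c_2)$ solves $\cD w-2w=t^2c_2$, has $\dot w(0)=0$ and grows at most polynomially. By \eqref{eq:max} with $C=0$ we get $w=(1+\alpha)^2u_0$. At $t=0$ this says that $\alpha=1$, which was excluded.
\end{proof}

\section{The orthogonal Procrustes Problem}

The sum rule also covers the balanced Procrustes problem. In this section $F(\bX)=\frac12\|\bA\bX-\bB\|^2$, where $\bA,\bB\in\R^{m\times n}$ and $\bX\in\St(n,n)$. Assume that $\bH=\bA^\top\bB$ is nonsingular. The minimizer is then the orthogonal polar factor $\bU$ of $\bH$.

\begin{theorem}
The solution of \eqref{eq:proj} with $\eta(t)=1/t$ satisfies
\[
\|\bQ(t)-\bU\|^2\le\frac{16}{\pi t\sqrt{\sigma_{\min}(\bH)}}\,\log\frac{2^n}{|\det(\bI+\bU^\top\bQ_0)|}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:proj}, the derivatives of $t\bQ^\top\dot\bQ$ and $t\dot\bQ\bQ^\top$ are $t\skw(\bQ^\top\bH)$ and $t\skw(\bH\bQ^\top)$. Put
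\[
\bS=\frac12\begin{pmatrix}\bI&\bQ^\top\\\bQ&\bI\end{pmatrix},\quad
\bOmega=\frac t2\begin{pmatrix}-\bQ^\top\dot\bQ&0\\0&\dot\bQ\bQ^\top\end{pmatrix},\quad
\tilde\bA=-\frac12\begin{pmatrix}0&\bH^\top\\\bH&0\end{pmatrix}.
\]
Then \eqref{eq:first} holds with $\tilde\bA$ in place of $\bA$, and $\bS$ is the projection onto the graph of $\bQ$. The eigenspace of the $n$ smallest eigenvalues of $\tilde\bA$ is the graph of $\bU$, and the gap is $\sigma_{\min}(\bH)$. For the two graphs we have $d^2=\frac14\|\bQ-\bU\|^2$ and $e^{-\ell}=2^{-n}|\det(\bI+\bU^\top\bQ)|$. Now apply \eqref{eq:bound}.
\end{proof}

\section{The symplectic Euler}

Let $\bJ$ be symmetric positive definite, with eigenvalues $\mu_1\ge\cdots\ge\mu_n$. Let $\hX$ hold orthonormal eigenvectors for $\bSigma=\diag(\mu_1,\ldots,\mu_p)$, and assume that $\gamma=1-\mu_{p+1}/\mu_p>0$. For $\bX_0$ of full rank and $\bX_{-1}=0$, consider
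\begin{equation}\label{eq:rec}
\bX_{k+1}=(1+\beta_k)\,\bJ\bX_k(\bX_k^\top\bX_k)^{-1}-\beta_k\bX_{k-1},\qquad\beta_k=\frac k{k+1}.
\end{equation}
For the eigenvalue problem we take $\bJ=\bI-h^2\bA/2$. With $\bM_k=2(\bX_k^\top\bX_k-\bI)/h^2$, the recurrence is then
\begin{align*}
\bV_{k+1}&=\Big(1-\frac1{k+1}\Big)\bV_k-h\,(\bA\bX_k+\bX_k\bM_k)\,\frac{1+\beta_k}2(\bX_k^\top\bX_k)^{-1},\\
\bX_{k+1}&=\bX_k+h\bV_{k+1}.
\end{align*}
This is a symplectic Euler step with damping $1/t$, explicit Lagrange parameters and a rescaled force. The rescaling is what preserves the Lax pair. Linearized at the solution, \eqref{eq:rec} is the recurrence of the Legendre polynomials. Theorem \ref{thm:disc} below is a nonlinear analogue of Bernstein's inequality for these polynomials, see \cite[Theorem 7.3.3]{Sz}.

We start the recurrence after $m\ge1$ steps of subspace iteration from a matrix $\bY$ with $\ell(\bY)<\infty$. More precisely, we assume that
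\begin{equation}\label{eq:start}
\operatorname{range}\bX_0=\operatorname{range}\bJ^m\bY,\qquad\text{and}\qquad m\ge3\ell(\bY)\ \text{ or }\ \mu_1\le\sqrt2\,\mu_n .
\end{equation}
We write $\bP_k=\bP_{\bX_k}$ and $\bN_k=\bI-\bP_k$.

\subsection{Constraints and Velocity}

\begin{lemma}\label{lem:vol}
The function $s\mapsto\ell(\bJ^s\bY)$ is nonnegative, nonincreasing and convex. For every $\bX$ of full rank,
\[
\log\vol(\bJ\bX)\le\log\vol\bX+\log\det\bSigma-\gamma\,d(\bJ\bX,\hX)^2 .
\]
\end{lemma}
\begin{proof}
Expanding in minors in the eigenbasis of $\bJ$, we get $e^{2\ell(\bJ^s\bY)}=1+\sum_jc_jr_j^{2s}$ with $c_j\ge0$ and $0<r_j<1$. This proves the first claim.

Let $\bQ$ be an orthonormal basis for the range of $\bJ\bX$. Then $(\vol\bX/\vol(\bJ\bX))^2=\det(\bQ^\top\bJ^{-2}\bQ)$. Put $\bH=\mu_{p+1}^{-2}\bI-\bSigma^{-2}$ and $\bE=\bI-\hX^\top\bQ\bQ^\top\hX$. The eigenvalues of $\bE$ are the numbers $\sin^2\theta_i$ for $\bQ$. Since $\bJ^{-2}\succeq\mu_{p+1}^{-2}\bI-\hX\bH\hX^\top\succ0$,
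\begin{align*}
\det(\bQ^\top\bJ^{-2}\bQ)&\ge\det(\mu_{p+1}^{-2}\bI-\bQ^\top\hX\bH\hX^\top\bQ)=\det(\bSigma^{-2}+\bH\bE)\\
&=(\det\bSigma)^{-2}\det(\bI+\bE^{1/2}\bSigma^2\bH\bE^{1/2}).
\end{align*}
Finally, $\bSigma^2\bH\succeq(e^{2\gamma}-1)\bI$, and $1+(e^{2\gamma}-1)x\ge e^{2\gamma x}$ for $0\le x\le1$.
\end{proof}

\begin{lemma}\label{lem:D}
All $\bX_k$ have full rank. For $k\ge1$ we have $\bX_k^\top\bJ^{-1}\bX_{k-1}=\bI$, and $\bD_k=\bP_k-\bJ^{-1}\bX_{k-1}\bX_k^\top$ satisfies
\[
\bD_k=\bN_k\bD_k\bP_k,\qquad\|\bD_k\|_2\le1,\qquad\|\bD_k\|^2\le3\ell(\bY)/m .
\]
\end{lemma}
\begin{proof}
Put $\bU_k=\bJ^{-1}\bX_k$. By \eqref{eq:rec}, $\bX_k^\top\bU_{k+1}-\bI=-\beta_k(\bX_k^\top\bU_{k-1}-\bI)$. Since $\beta_0=0$, the constraint and the full rank follow by induction. Hence $\bP_k\bU_{k-1}=\bX_k(\bX_k^\top\bX_k)^{-1}$ for $k\ge1$. This gives $\bD_k=\bN_k\bD_k\bP_k$ and
\begin{equation}\label{eq:U}
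\bU_{k+1}=(\bP_k-\beta_k\bN_k)\bU_{k-1},\qquad\|\bP_k-\beta_k\bN_k\|_2\le1 .
\end{equation}

Apply $\bP_k-\bD_k=\bU_{k-1}\bX_k^\top$ to an orthonormal basis for the range of $\bX_k$, and take volumes. By Lemma \ref{lem:vol} and \eqref{eq:U},
\[
\det(\bI+\bD_k^\top\bD_k)^{1/2}=\vol\bU_{k-1}\vol\bX_k\le\det\bSigma\,\vol\bU_{k-1}\vol\bU_k\le\det\bSigma\,\vol\bU_0\vol\bU_1 .
\]
Since $\vol\bU_1=1/\vol\bX_0$, the logarithm of the right-hand side is $\ell(\bJ^{m-1}\bY)-\ell(\bJ^m\bY)$. By convexity this is at most $\ell(\bY)/m$. Thus
\begin{equation}\label{eq:logdet}
\log\det(\bI+\bD_k^\top\bD_k)\le2\ell(\bY)/m .
\end{equation}

If $m\ge3\ell(\bY)$, then $1+\|\bD_k\|_2^2\le e^{2/3}<2$. If $\mu_1\le\sqrt2\mu_n$, then \eqref{eq:U} and $\bU_0\bU_1^\top=\bJ^{-1}\bP_0$ give
\[
1+\|\bD_k\|_2^2=\|\bU_{k-1}\bU_k^\top\bJ\|_2^2\le(\mu_1/\mu_n)^2\le2.
\]
In both cases $\|\bD_k\|_2\le1$. The last claim follows from \eqref{eq:logdet}, because $x\le\frac32\log(1+x)$ on $[0,1]$.
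\end{proof}

\subsection{The Discrete Lax Pair}

For $k\ge0$ let $\bR_k=\bJ-\bX_{k-1}\bX_k^\top$. For complex $z$ define the rational functions
\[
\bL_k(z)=\bJ-\frac kz\bR_k,\qquad\bB_k(z)=\bP_k+\frac{z-k}{z+k+1}\bN_k,\qquad\bGamma_k=\bB_k\bGamma_{k-2},
\]
where $\bGamma_{-1}=\bGamma_{-2}=\bI$. Since $\bB_k(z)\bB_k(-1-z)=\bI$, we have
\begin{equation}\label{eq:refl}
\bGamma_k(z)^\top\bGamma_k(-1-z)=\bI .
\end{equation}
Moreover, $\bGamma_k(z)$ is unitary for $\Re z=-1/2$, and $\bGamma_k(z)\to\bI$ as $|z|\to\infty$.

\begin{lemma}\label{lem:dlax}
For $k\ge0$,
\begin{align}
\bL_k(z)\bGamma_{k-2}(z)&=\bGamma_{k-1}(z-1)\bJ,\label{eq:A}\\
\bL_k(-z)^\top\bGamma_{k-1}(z)&=\bGamma_{k-2}(z-1)\bJ.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:refl}, both identities are equivalent to $\bL_k(z)=\bGamma_{k-1}(z-1)\bJ\,\bGamma_{k-2}(-1-z)^\top$. They hold for $k=0$.

We have $\bR_k\bN_k=\bJ\bN_k$. Multiplying \eqref{eq:rec} from the right by $\bX_k^\top$ gives $\bR_{k+1}^\top=\bJ\bN_k-\beta_k\bR_k\bP_k$. Therefore
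\[
\bL_{k+1}(-z)^\top=\frac{z+k+1}z\bJ\bN_k+\bL_k(z)\bP_k,\qquad\bL_k(z)=\frac{z-k}z\bJ\bN_k+\bL_k(z)\bP_k,
\]
so $\bL_k(z)=\bL_{k+1}(-z)^\top\bB_k(z)$. Inserting this in \eqref{eq:A} gives \eqref{eq:B} for $k+1$.
\end{proof}

The next lemma takes the place of Lemma \ref{lem:ends}.

\begin{lemma}\label{lem:lower}
For $k\ge0$ and real $z\ge0$ we have $\log\vol(\bGamma_k(z)\hX)\ge-\ell(\bY)$.
\end{lemma}
\begin{proof}
Let $\bPsi_k(z)=\bGamma_k(-1-z)\bJ^z\bX_0$. We show by induction that $\bPsi_k$ is entire. This is clear for $k=-2,-1$. Since
\[
\bPsi_k(z)=\Big(\bP_k+\frac{z+k+1}{z-k}\bN_k\Big)\bPsi_{k-2}(z),
\]
it is enough to check that $\bN_k\bPsi_{k-2}(k)=0$. For $k=0$ this reads $\bN_0\bX_0=0$. For $k\ge1$, \eqref{eq:B} at $-z$ gives $\bPsi_{k-2}(z)=\bL_k(z)^\top\bPsi_{k-1}(z-1)$. Here $\bPsi_{k-1}$ is entire, and $\bN_k\bL_k(k)^\top=\bN_k\bX_k\bX_{k-1}^\top=0$.

Consider the entire function $f(z)=(\det\bSigma)^{-z}\wdg\bPsi_k(z)$. It is bounded for $\Re z\ge-1/2$, because $(\det\bSigma)^{-z}\wdg(\bJ^z\bX_0)$ is bounded there and $\bGamma_k\to\bI$ at infinity. On the line $\Re z=-1/2$, unitarity gives
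\[
\|f(z)\|=(\det\bSigma)^{1/2}\vol(\bJ^{-1/2}\bX_0).
\]
By the Phragm\'en--Lindel\"of principle, this number bounds $\|f\|$ in the whole half-plane.

For real $z\ge0$, \eqref{eq:refl} and the Cauchy--Binet formula give $\langle\wdg(\bGamma_k(z)\hX),f(z)\rangle=\det(\hX^\top\bX_0)$. Hence
\[
\vol(\bGamma_k(z)\hX)\ge\frac{|\det(\hX^\top\bX_0)|}{(\det\bSigma)^{1/2}\vol(\bJ^{-1/2}\bX_0)}=e^{-\ell(\bJ^{m-1/2}\bY)}\ge e^{-\ell(\bY)}.\qedhere
\]
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:disc}
Under the assumption \eqref{eq:start}, the recurrence \eqref{eq:rec} satisfies
\[
d(\bX_k,\hX)^2\le8\,\ell(\bY)\Big(\frac1m+\frac1{k\sqrt\gamma}\Big)\qquad\text{for all }k\ge1 .
\]
\end{theorem}
\begin{proof}
Fix $k$ and drop it from $\bP_k,\bN_k,\bD_k$. Put $\bPhi(z)=\bGamma_{k-1}(z)\hX$ and $v(z)=\log\vol\bPhi(z)$. For $z\ge z_0=2(k+1)/\sqrt\gamma$ define
\[
\xi=\frac{k(k+1)}{z(z+1)}\le\frac\gamma4,\qquad\rho=1-\xi,\qquad\zeta=\frac z{z+1}.
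\]
Lemma \ref{lem:dlax} gives $\bL_k(z)\bL_k(-z-1)^\top\bPhi(z+1)=\bPhi(z-1)\bSigma^2$. Since $\bR_k=\bJ(\bN+\bD)$, this is
\begin{equation}\label{eq:two}
\bJ\bT\bJ\,\bPhi(z+1)=\bPhi(z-1)\bSigma^2,\qquad
\bT=\Big(\bI-\frac kz(\bN+\bD)\Big)\Big(\bI+\frac k{z+1}(\bN+\bD^\top)\Big).
\end{equation}
Let $\bQ$ be an orthonormal basis for the range of $\bJ\bPhi(z+1)$. Applying Lemma \ref{lem:vol} to both factors $\bJ$ in \eqref{eq:two}, we get
\begin{equation}\label{eq:step}
v(z+1)-v(z-1)\ge\gamma\,d(\bQ,\hX)^2-\log\vol(\bT\bQ).
\end{equation}

We estimate the last term. Define the $n\times p$ matrices
\[
x=\bP\bQ,\qquad y=\bN\bQ,\qquad x'=x+\frac k{z+1}\bD^\top y,\qquad u=\frac kz\bD x' .
\]
From $\bD=\bN\bD\bP$ we get $\bP\bT\bQ=x'$ and $\bN\bT\bQ=\rho y-u$. Expanding the square of $x=x'-\frac k{z+1}\bD^\top y$ gives $\|x'\|^2\le\|x\|^2+2\zeta\langle u,y\rangle$. Since $\|x\|^2+\|y\|^2=p$,
\begin{align*}
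\|\bT\bQ\|^2-p&\le-(1-\rho^2)\|y\|^2+2(\zeta-\rho)\langle u,y\rangle+\|u\|^2\\
&\le-\big(1-\rho^2-(\zeta-\rho)^2\big)\|y\|^2+2\|u\|^2 .
\end{align*}
Here $1-\rho^2\ge\frac74\xi$ and $(\zeta-\rho)^2\le\max\{\xi^2,(z+1)^{-2}\}\le\frac12\xi$. By Lemma \ref{lem:D}, $\|x'\|_2^2\le1+k^2/(z+1)^2\le\frac54$. Also $k^2/z^2\le\xi$, so $\|u\|^2\le\frac54\xi\|\bD\|^2$. Using $\|y\|=d(\bQ,\bX_k)$, we obtain
\[
\log\vol(\bT\bQ)\le\tfrac12(\|\bT\bQ\|^2-p)\le-\tfrac58\xi\,d(\bQ,\bX_k)^2+\tfrac54\xi\|\bD\|^2 .
\]

Insert this in \eqref{eq:step}. By $\gamma\ge4\xi$, \eqref{eq:harm} and the triangle inequality,
\[
v(z+1)-v(z-1)\ge\xi\,\Delta,\qquad\Delta=\tfrac12d(\bX_k,\hX)^2-\tfrac54\|\bD\|^2 .
\]
Now sum over $z=z_0,z_0+2,z_0+4,\ldots$. Since $v(z)\to0$ as $z\to\infty$, the left-hand sides add up to $-v(z_0-1)$. This is at most $\ell(\bY)$ by Lemma \ref{lem:lower}. The numbers $\xi$ add up to at least
\[
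k(k+1)\sum_z\frac1{z(z+2)}=\frac{k(k+1)}{2z_0}=\frac{k\sqrt\gamma}4.
\]
Hence $\Delta\le4\ell(\bY)/(k\sqrt\gamma)$, and the bound on $\|\bD\|^2$ in Lemma \ref{lem:D} completes the proof.
\end{proof}

\subsection{Alternating Least Squares}

Let $\bB$ be any real rectangular matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Overrelaxed alternating least squares for $\min\|\bB-\bU\bV^\top\|$, where both factors have $p$ columns, alternates between the steps
\[
\bU\leftarrow(1-\omega)\bU+\omega\,\bB\bV(\bV^\top\bV)^{-1},\qquad
\bV\leftarrow(1-\omega)\bV+\omega\,\bB^\top\bU(\bU^\top\bU)^{-1},
\]
see \cite{ORU}. We measure $d$ and $\ell$ relative to the dominant $p$-dimensional left singular subspace for $\bU$, and the right one for $\bV$.

\begin{theorem}\label{thm:als}
Assume that $\sigma_p>\sigma_{p+1}$. Start with $\bV=\bY$, where $\ell(\bY)<\infty$, and let $m\ge\max\{1,3\ell(\bY)\}$. Take $m$ steps with $\omega=1$, followed by $m$ steps with $\omega=2-1/j$ for $j=1,\ldots,m$. Then all steps are well defined, and the last computed factor satisfies
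\[
d^2\le\frac{16\,\ell(\bY)}{m\sqrt{1-\sigma_{p+1}/\sigma_p}} .
\]
\end{theorem}
\begin{proof}
Write $\bB=\bO_1\bJ\bO_2^\top$, where $\bJ$ is the diagonal matrix of nonzero singular values and $\bO_1,\bO_2$ have orthonormal columns. The first two steps have $\omega=1$, so every computed factor lies in the range of $\bO_1$ or $\bO_2$. In these bases, the factor computed in step $m$ has the same range as $\bJ^m\bO_2^\top\bY$, and $\ell(\bO_2^\top\bY)\le\ell(\bY)$. The remaining steps are exactly \eqref{eq:rec}. If $\bB$ has rank $p$, then $d=0$. Otherwise apply Theorem \ref{thm:disc} with $k=m$.
\end{proof}

\subsection{Restarts}

By a cycle of length $m$ we mean the map $\bY\mapsto\bX_m$. It costs $2m$ products with $\bJ$ and gives $d^2\le16\ell(\bY)/(m\sqrt\gamma)$ under \eqref{eq:start}. The number $\ell(\bY)$ is a sum over $p$ angles, so it typically grows with $p$. Part 2 below reduces the dependence on $p$ to logarithms.

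We use the following bound from \cite[Theorem 3.3]{SST}. If independent $N(0,\sigma^2)$ variables are added to the elements of a fixed $p\times p$ matrix, then the smallest singular value of the result is at most $x$ with probability at most $2.35\sqrt p\,x/\sigma$.

\begin{theorem}\label{thm:restart}
Let $m_0=\lceil32/\sqrt\gamma\rceil$ and $0<\epsilon,\varrho<1$.
\begin{enumerate}
\item Let $0<\ell(\bY)<\infty$. One cycle of length $\lceil\ell(\bY)\rceil m_0$, followed by $\lceil\log(1/\epsilon)\rceil$ cycles of length $m_0$, gives $d^2\le\epsilon$.
\item Let $\mu_1\le\sqrt2\mu_n$, $r=\lceil\log_2(2p)\rceil$ and $L=\log(26p\sqrt n\,\varrho^{-3/2})$. Replace the first cycle by $r$ cycles of length $\lceil3L\rceil m_0$. Before each of these, orthonormalize the current matrix and add independent $N(0,\varrho/(100np))$ variables to its elements. Then, from any start of full rank, $d^2\le\epsilon$ with probability at least $1-2r\varrho$.
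\end{enumerate}
\end{theorem}
\begin{proof}
1. The first cycle gives $d^2\le1/2$. In this region $\ell\le d^2\log2$, so each later cycle multiplies $d^2$ by at most $\frac12\log2<1/e$.

2. Initially $d^2\le p$. Suppose that $d^2\le s$ before a perturbation, where $s\ge1/2$, and let $\bY$ be the perturbed matrix. By Markov's inequality, the perturbation has norm at most $1/10$ with probability at least $1-\varrho$. Then $\|\bY\|_2\le1.1$ and $d(\bY,\hX)^2\le(\sqrt s+0.1)^2/0.81\le2s$.

The quoted bound, applied to $\hX^\top\bY$, shows that all $\cos\theta_i\ge e^{-L}$, except on a further event of probability at most $\varrho$. By convexity of $-\log(1-x)$,
\[
\ell(\bY)\le\frac{L\,d(\bY,\hX)^2}{1-e^{-2L}}\le3Ls .
\]
The cycle therefore gives $d^2\le s/2$. After $r$ cycles we have $d^2\le1/2$, and we continue as in part 1.
\end{proof}

For a positive definite $\bA$, take $\bJ=\bI-h^2\bA/2$ with $h^2=1/(2\|\bA\|_2)$. Then $\mu_1\le\frac43\mu_n$ and $\gamma\ge\delta/(4\|\bA\|_2)$. Part 2 thus uses
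\[
\mathcal O\Big(\sqrt{\|\bA\|_2/\delta}\,\big(\log(2p)\log(n/\varrho)+\log(1/\epsilon)\big)\Big)
\]
products with $\bA$ and $\mathcal O(np)$ storage. The gap enters only through the cycle lengths, where any lower bound for it can be used.

\section{Summary and Outlook}

For the eigenvalue problem, a freely expanding constraint turns the Lagrange formulation into an isomonodromic system. Its sum rule determines the basin of attraction and gives a sharp global error bound. Among constant dampings and dampings $\alpha/t$, only $1/t$ converges for all matrices whenever subspace iteration does. The same structure makes overrelaxed alternating least squares globally accelerated, with no dependence on $\sigma_1/\sigma_p$.

All results assume exact arithmetic, and the effect of rounding in \eqref{eq:rec} remains to be studied. Theorem \ref{thm:other} concerns special starting values, so it does not exclude fast convergence from a random start with other dampings. We do not know whether the perturbations in Theorem \ref{thm:restart} can be omitted when the start is random.

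A comparable global result for the unbalanced Procrustes problem should not be expected, since that problem is NP-hard \cite{Shu}.

\end{document}
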